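# Counting sample-induced local minima of optimal transport-based objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport loss computed from samples is a minimum of finitely many functions of the model parameters. For smooth costs, its critical points are known to approach those of the population objective. We ask how many of them approach a given population critical point, and of which type. The answer involves the population Hessian $H$ and the Hessian $A$ obtained by freezing the optimal plan. For the quadratic Wasserstein loss of an affine model between uniformly log-concave distributions, in every dimension, the expected number of nearby empirical local minima converges to $\det A/|\det H|$ when $A$ is positive definite. This holds even at population saddles and maxima. In particular, we compute the limiting mean number of local minima of the Gaussian Wasserstein Procrustes problem. For general smooth costs and models, we count the critical points of every order after a vanishing random linear perturbation. Under a continuous symmetry, the mean number of local minima can instead diverge.

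## 1 Introduction

Optimal transport is used to fit parametric models [4] and to align point clouds or word embeddings [2, 14]. These tasks lead to objectives of the form
$$
T(\theta)=\min_{\gamma\in\Pi(\mu,\nu)}\int C(\theta,x,y)\,d\gamma(x,y),\qquad \theta\in\mathbb R^p. \tag{1}
$$
The main example is $C(\theta,x,y)=\frac12\|f(\theta,x)-y\|^2$ for a model $f$. In computations, $\mu$ and $\nu$ are replaced by finitely supported measures $\mu_n$ and $\nu_n$. The resulting objective $T_n$ is minimized by a local method, such as subgradient descent or alternation between matching and fitting.

Le [17] proved that $\partial T_n$ converges graphically to $\partial T$ when $C$ is continuously differentiable in $\theta$. Empirical critical points therefore lie near population ones. The same paper exhibits a local minimum created by sampling, for a nonsmooth cost and model. Graphical convergence controls neither multiplicity nor type, which suggests a question about the smooth case.

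*How many local minima does sampling create near a nondegenerate critical point of $T$?*

Two matrices compete. When the optimal plan $\gamma_\theta$ is unique and $T$ is twice differentiable, set
$$
A(\theta)=\int\nabla^2_\theta C(\theta,x,y)\,d\gamma_\theta,\qquad H(\theta)=\nabla^2T(\theta),\qquad K(\theta)=A(\theta)-H(\theta). \tag{2}
$$
We call $A$ the *frozen Hessian*. Freezing the plan gives an upper bound on $T$ that is exact at $\theta$, so $K\succeq0$. On each region where the empirical plan is constant, $T_n$ has curvature close to $A$. The concave kinks between these regions account for the difference $K$. We show that the mean number of local minima is $\det A/|\det H|$ in the limit.

For example, align two independent samples of $\mathcal N(0,\operatorname{diag}(4,1))$ by an orthogonal matrix. The population objective has four minimizers and four maximizers. The mean number of empirical local minima tends to $25/9$ near each minimizer, and to $16/9$ near each *maximizer*.

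**Contributions and organization of the paper.** Theorem 2.1 gives the limiting mean number of local minima for affine models in any dimension, with no perturbation of the objective. Theorem 2.2 treats general smooth costs and all types of critical points, at the price of a vanishing random tilt. Section 2.3 gives explicit values for Procrustes alignment and covariance fitting.

In dimension at least two, a kink can come from a cycle of any length in the matching, and we never describe the kinks individually. Section 3 shows instead that the empirical gradient has a log-concave law and is asymptotically a sum of independent terms. Section 4 combines these facts with a Kac–Rice formula, proves Theorem 2.2 by a separate deterministic argument, and treats the applications. Section 5 shows that the count can diverge when $T$ is degenerate.

**Related works.** The results connect three lines of research.

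*Empirical landscapes.* For averages of smooth losses, nondegenerate population critical points correspond one-to-one to empirical ones, with the same index [19]. Wang, Díaz and Jiang [26] showed by a Kac–Rice computation that this fails for robust phase retrieval, where convex kinks of individual losses create sharp minima near population saddles. In our setting the unit cost is smooth, and the kinks are concave and depend on the whole sample. For transport objectives, [17] locates the empirical critical points, and [23] describes the cell structure and critical points of discrete sliced losses. Neither gives their number.

*Discretized convex bodies.* The closest antecedent of our formulas is due to Domokos, Lángi and Szabó [12]. They found that an equilibrium of a smooth curve or surface splits into several under a fine regular discretization. The numbers of these equilibria fluctuate around explicit functions of the curvatures, which have the same form as (4) below with $p\le2$. Our proof of (4) uses Minty's parameterization of monotone graphs, as in [1], and the mechanism behind the weak continuity of Hessian measures [24].

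*Fluctuations of empirical transport.* Population-centered central limit theorems for transport potentials and functionals are proved in [13, 16] in dimensions at most three. We need a two-cloud statement, centered at the mean and valid in every dimension, and we prove it as a tool. Lemma 3.1 is a multivariate form of the log-concavity of order statistics; see [5]. Lemma 3.2 uses the classical shortest-path description of assignments, which also underlies [20]. Its cancellation resembles Privault's cyclic condition for Poisson integrals [22]. Second-order properties of the population value as a function of the cost are studied in [21].

**Notations and essential definitions.** The set of couplings is $\Pi(\mu,\nu)$, pushforwards are written $h_\#\mu$, and $W_2$ is the quadratic Wasserstein distance. Matrices carry the Frobenius inner product. For a symmetric matrix $S$, let $\det_+S=\det S$ if $S\succ0$, and $\det_+S=0$ otherwise. This function is locally Lipschitz. A density is *isotropic* if it has mean zero and identity covariance.

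*Critical points.* The Clarke subdifferential is denoted by $\partial$, and $\theta$ is critical for $F$ if $0\in\partial F(\theta)$. If $F$ is a minimum of finitely many $C^1$ functions, then $\partial F(\theta)$ is the convex hull of the gradients of those that are *active*, meaning that they attain the minimum at $\theta$ [8, Proposition 2.3.12]. The *order* of a critical point is $\dim\partial F(\theta)$. A critical point of a $C^2$ function is *nondegenerate* if its Hessian is invertible.

## 2 Main results

### 2.1 Number of local minima for affine models

Let $\Theta\subset\mathbb R^p$ be open. Let $f_\theta(x)=M(\theta)x+b(\theta)$ act on $\mathbb R^d$, and put $\mu_\theta=(f_\theta)_\#\mu$. We consider
$$
T(\theta)=\tfrac12W_2^2(\mu_\theta,\nu),\qquad T_n(\theta)=\tfrac12W_2^2\big((f_\theta)_\#\mu_n,\nu_n\big).
$$

**Assumption 1.**

1. The measures $\mu$ and $\nu$ have densities $e^{-P}$ and $e^{-Q}$ on $\mathbb R^d$, where $P,Q$ are smooth and $c_0I\preceq\nabla^2P,\nabla^2Q\preceq c_0^{-1}I$ for some $c_0>0$.
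2. The map $\theta\mapsto(M(\theta),b(\theta))$ is a $C^2$ immersion, and each $M(\theta)$ is invertible.
3. The measure $\mu_n$ is uniform on $n$ distinct deterministic points $x_1,\dots,x_n$, which may depend on $n$, and $W_2(\mu_n,\mu)\to0$. The measure $\nu_n$ is the empirical measure of i.i.d. samples $y_1,\dots,y_n$ from $\nu$.
4. For every $\theta$ and every $\xi\neq0$, the directional derivative $\partial_\xi\mu_\theta$ of the model density is not identically zero.

Condition 3 covers two independent i.i.d. samples: conditionally on the sequence $(x_i)$, it holds almost surely. Condition 4 says that the model has nonsingular Fisher information.

For $U\subset\Theta$, let $N_n(U)$ be the number of local minimizers of $T_n$ that lie in $U$.

**Theorem 2.1 (Mean number of empirical local minima).** *Under Assumption 1, $T$ is $C^2$. Let $U$ be a Borel set with compact closure in $\Theta$. Suppose that every critical point of $T$ in $\overline U$ is nondegenerate and interior to $U$. Then*
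$$
\lim_{n\to\infty}\mathbb E\,N_n(U)=\sum_{\theta\in U:\ \nabla T(\theta)=0}\frac{\det_+A(\theta)}{|\det H(\theta)|}. \tag{3}
$$

The proof is in Section 4.3. At a population minimum we have $A\succeq H\succ0$, so the contribution is at least one, with equality only if $K=0$. A saddle or a maximum contributes as soon as $A\succ0$.

### 2.2 Extension to general smooth costs

We return to (1), with $\mu$ and $\nu$ defined on Polish spaces $\mathcal X$ and $\mathcal Y$.

**Assumption 2.**

1. The functions $C$, $\nabla_\theta C$ and $\nabla_\theta^2C$ are jointly continuous. Their norms are at most $\kappa(\theta)(\psi_{\mathcal X}(x)+\psi_{\mathcal Y}(y))$, where $\kappa$ is locally bounded and $\psi_{\mathcal X},\psi_{\mathcal Y}\ge0$ are continuous.
2. The measures $\mu_n,\nu_n$ are deterministic, finitely supported, and converge weakly to $\mu,\nu$. For some $\eta>0$, the integrals $\int\psi_{\mathcal X}^{1+\eta}d\mu_n$ and $\int\psi_{\mathcal Y}^{1+\eta}d\nu_n$ are bounded.
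3. At $\theta^*$ the optimal plan is unique and $A=A(\theta^*)\succ0$. Moreover, $T(\theta^*+h)=T(\theta^*)+\frac12\langle Hh,h\rangle+o(\|h\|^2)$ for an invertible symmetric matrix $H$.

If $\mu$ and $\nu$ have the corresponding moments, condition 2 holds for almost every realization of empirical measures, with equal or unequal sample sizes.

We will see that $\theta^*$ is an isolated critical point and that $T_n\to T$ locally uniformly. Fix a closed ball $U$ centered at $\theta^*$ that contains no other critical point of $T$. Choose positive numbers $\varepsilon_n\to0$ with $\sup_U|T_n-T|=o(\varepsilon_n^2)$.

**Theorem 2.2 (Critical points of every order).** *Under Assumption 2, let $Z$ be a random vector with a continuous, compactly supported density. Let $N_{n,k}$ be the number of critical points of order $k$ of $T_n-\varepsilon_n\langle Z,\cdot\rangle$ in $U$. Then, with $K=A-H$,*
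$$
\lim_{n\to\infty}\sum_{k=0}^p\mathbb E[N_{n,k}]\,s^k=\frac{\det(A+sK)}{|\det H|}\qquad\text{for all }s\in\mathbb R. \tag{4}
$$
*For large $n$, the critical points of order zero in $U$ are exactly the local minimizers in $U$.*

The proof is in Section 4.4. At $s=0$ we recover the ratio in (3). At $s=-1$ we obtain $\operatorname{sign}\det H$, as Morse theory would predict. Some averaging is necessary in this generality, since the measures are deterministic and the coefficients in (4) need not be integers.

### 2.3 Local minima in transport-based learning

The following consequences of Theorem 2.1 involve no tilt. The samples are as in Assumption 1.3, and $d\ge2$. The proofs are in Section 4.5.

#### 2.3.1 Wasserstein Procrustes

Here $f_R(x)=Rx$, and $R$ ranges over the orthogonal group $O(d)$. At a critical point, the ratio in (3) does not depend on the chart.

**Corollary 2.1.** *Let $\mu,\nu$ satisfy Assumption 1.1, and suppose that all critical points of $T$ on $O(d)$ are nondegenerate. Then (3) holds with $U=O(d)$.*

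*In particular, let $\mu=\mathcal N(0,\operatorname{diag}(\alpha_i^2))$ and $\nu=\mathcal N(0,\operatorname{diag}(\beta_i^2))$, where the $\alpha_i>0$ are distinct and the $\beta_i>0$ are distinct. Then*
$$
\lim_{n\to\infty}\mathbb E\,N_n(O(d))=2^d\sum_{\pi\in S_d}\ \prod_{i<j}\frac{(\alpha_i\beta_{\pi(i)}+\alpha_j\beta_{\pi(j)})^2}{|\alpha_i^2-\alpha_j^2|\,|\beta_{\pi(i)}^2-\beta_{\pi(j)}^2|}. \tag{5}
$$
*In this case the population critical points are the signed permutation matrices, and each contributes the product indexed by its permutation.*

Thus $T_n$ is a minimum over $n!$ matchings, yet its mean number of local minima on the whole group has a finite limit.

#### 2.3.2 Covariance fitting

The count depends on the parameterization, and not only on the family of model distributions.

**Corollary 2.2.** *Let $\mu=\nu=\mathcal N(0,I_d)$ and $f_\theta(x)=\theta x$. Let $U$ be a compact neighborhood of $I_d$ in $\Theta$.*

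1. *If $\Theta$ is the set of symmetric positive definite matrices, then $\mathbb E\,N_n(U)\to1$.*
2. *If $\Theta$ is the set of lower triangular matrices with positive diagonal, then $\mathbb E\,N_n(U)\to2^{d(d-1)/2}$.*

Both choices parameterize the nondegenerate centered Gaussians bijectively. A triangular perturbation has a skew part, which rotates the sample without changing its law. This motion contributes to $A$ but not to $H$.

## 3 Linear statistics of the optimal assignment

In this section, $\nu$ and $\lambda$ are two measures as in Assumption 1.1. The points $u_1,\dots,u_n$ are deterministic and distinct, and their uniform measure converges to $\lambda$ in $W_2$. The samples $y_j$ are i.i.d. from $\nu$. We let $\sigma$ be the almost surely unique permutation maximizing $\sum_j\langle u_{\sigma(j)},y_j\rangle$.

### 3.1 Preliminaries on log-concave measures

We use four known facts.

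- **(F1)** The optimal map $\tau$ from $\nu$ to $\lambda$ is a $C^1$ gradient, and $cI\preceq D\tau\preceq c^{-1}I$ for some $c>0$ [7, 9].
- **(F2)** Under a density proportional to $\mathbf 1_{\mathcal C}e^{-V}$, with $\mathcal C$ convex and $\nabla^2V\succeq c_0I$, one has $\operatorname{Var}g\le c_0^{-1}\mathbb E\|\nabla g\|^2$. Also, integrating a log-concave function over the fibers of an affine surjection gives a log-concave function [6].
- **(F3)** Every isotropic log-concave density $\phi$ satisfies $\phi(0)\ge c$ and $\phi(\omega)\le c^{-1}e^{-c\|\omega\|}$, where $c>0$ depends only on the dimension [15, 18].
- **(F4)** If log-concave densities converge in law to a nondegenerate Gaussian, they converge pointwise to its density [10].

By stability of optimal plans [25, Theorem 5.20], the empirical plan converges almost surely in $W_2$ to $(\tau,\mathrm{Id})_\#\nu$. The averages $\frac1n\sum_j\|y_j\|^2$ are uniformly integrable. Hence, for every continuous $g$ of at most quadratic growth,
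$$
\mathbb E\,\frac1n\sum_jg(u_{\sigma(j)},y_j)\longrightarrow\int g(\tau(y),y)\,d\nu(y). \tag{6}
$$

### 3.2 Two exact properties

**Lemma 3.1 (Log-concavity of the matched sample).** *The relabeled sample $(y_{\sigma^{-1}(i)})_{i\le n}$ has law $n!\,\mathbf 1_{\mathcal C}\,\nu^{\otimes n}$, where $\mathcal C$ is the convex cone*
$$
\mathcal C=\Big\{y\in(\mathbb R^d)^n:\ \sum_j\langle u_j,y_j\rangle\ge\sum_j\langle u_{\pi(j)},y_j\rangle\ \text{ for all }\pi\in S_n\Big\}.
$$
*Consequently, if $h(u,y)$ is $C^1$ in $y$ and has at most quadratic growth, then*
$$
\operatorname{Var}\Big(\frac1{\sqrt n}\sum_jh(u_{\sigma(j)},y_j)\Big)\le\frac1{c_0}\,\mathbb E\,\frac1n\sum_j\|\nabla_yh(u_{\sigma(j)},y_j)\|^2. \tag{7}
$$

**Proof.** The $n!$ coordinate permutations of $\mathcal C$ partition the space up to a null set, and they preserve $\nu^{\otimes n}$. This gives the law. Inequality (7) is (F2) applied to $n^{-1/2}\sum_ih(u_i,y_i)$ on $\mathcal C$. $\square$

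Let $\mathcal W_0$ be the space of smooth, compactly supported vector fields $w$ with $\operatorname{div}(e^{-Q}w)=0$.

**Lemma 3.2 (Orthogonality).** *For $w\in\mathcal W_0$, the variables $D_j=\langle w(y_j),u_{\sigma(j)}-\tau(y_j)\rangle$ are centered and pairwise uncorrelated.*

**Proof.** Fix all samples except $y_1$. The optimal value $\max_\pi\sum_j\langle u_{\pi(j)},y_j\rangle$ is a convex function of $y_1$, with gradient $u_{\sigma(1)}$ almost everywhere. Since $\tau$ is also a gradient, integration by parts gives
$$
\int D_1\,d\nu(y_1)=0\qquad\text{for all }y_2,\dots,y_n. \tag{8}
$$
The same holds for every index.

Let $D_1'$ be the value of $D_1$ when $y_2$ is replaced by $0$. Let $D_2'$ be the value of $D_2$ when $y_1$ is replaced by $0$. The assignments involved are almost surely unique. We claim that, almost surely,
$$
(D_1-D_1')(D_2-D_2')=0. \tag{9}
$$

Put $y_0=0$. Form the directed graph on $\{0,\dots,n\}$ with arcs $j\to k$, for $k\ge1$ and $k\ne j$, of length $\langle u_{\sigma(k)},y_k-y_j\rangle$. This length is the loss incurred when $j$ takes the partner of $k$. Every cycle has positive length, because $\sigma$ is the unique optimum.

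Relative to $\sigma$, an assignment of the indices $\{0,\dots,n\}\setminus\{k\}$ decomposes into a path from $0$ to $k$ and disjoint cycles. Its loss is their total length. The optimal such assignment therefore comes from a shortest path from $0$ to $k$, and only vertices on that path change partner.

If both factors in (9) were nonzero, then $1$ would lie on a shortest path to $2$, and $2$ would lie on a shortest path to $1$. Let $\ell_1,\ell_2$ be the distances from $0$ to these two vertices. The subpaths from $1$ to $2$ and from $2$ to $1$ would have lengths $\ell_2-\ell_1$ and $\ell_1-\ell_2$. Together they would form a closed walk of length zero, which is impossible. This proves (9).

Thus $D_1D_2=(D_1-D_1')D_2'+D_1'D_2$. The variable $D_2'$ does not depend on $y_1$, so the first term has mean zero by (8). The variable $D_1'$ does not depend on $y_2$, so the second term has mean zero as well. Exchangeability gives the result for all pairs. $\square$

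### 3.3 Asymptotic linearity

**Proposition 3.1.** *For every affine vector field $v$ there is a centered function $a_v\in L^2(\nu)$, linear in $v$ and otherwise depending only on $(\lambda,\nu)$, such that*
$$
\operatorname{Var}\Big(\frac1{\sqrt n}\sum_j\big[\langle v(u_{\sigma(j)}),y_j\rangle-a_v(y_j)\big]\Big)\longrightarrow0.
$$
*If $a_v=0$, then $\operatorname{div}(v\lambda)=0$.*

**Proof.** Let $\mathcal G\subset L^2(\nu;\mathbb R^d)$ be the space of gradients of functions in the weighted Sobolev space $H^1(\nu)$. By the Poincaré inequality in (F2), $\mathcal G$ is closed and contains every distributional gradient that lies in $L^2(\nu;\mathbb R^d)$. By cutoff and mollification, gradients of functions in $C_c^\infty$ are dense in $\mathcal G$.

Put $\mathcal W=\mathcal G^\perp$, which contains $\mathcal W_0$. A field orthogonal to $\mathcal W_0$ annihilates all divergence-free test fields for Lebesgue measure, so it is a gradient. Hence $\mathcal W_0$ is dense in $\mathcal W$.

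By (F1), the form $\int\langle D\tau\,w,w'\rangle\,d\nu$ is bounded and coercive on $\mathcal W$. The Lax–Milgram theorem gives a unique $w_v\in\mathcal W$ and a unique centered $a_v\in H^1(\nu)$ such that
$$
v\circ\tau+D\tau\,w_v=\nabla a_v. \tag{10}
$$

Fix $\delta>0$. Choose $w\in\mathcal W_0$ and $a\in C_c^\infty$ such that $w$ and $\nabla a$ are within $\delta$ of $w_v$ and $\nabla a_v$ in $L^2(\nu)$. Write
$$
\langle v(u),y\rangle-a_v(y)=(a-a_v)(y)+\langle w(y),u-\tau(y)\rangle+h(u,y),
$$
which defines $h$. We bound the variance of the normalized sum of each term.

The first term gives an i.i.d. sum, with variance at most $\delta^2/c_0$. By Lemma 3.2, the second gives variance $\mathbb E\frac1n\sum_jD_j^2$, which tends to zero by (6). For the third term,
$$
\nabla_yh(u,y)=v(u)-\nabla a(y)-Dw(y)^\top(u-\tau(y))+D\tau(y)w(y).
$$
This function is continuous and has linear growth. By (10), its restriction to $u=\tau(y)$ has norm $O(\delta)$ in $L^2(\nu)$. By (6) and (7), the corresponding variance has upper limit $O(\delta^2)$. Letting $\delta\to0$ proves the first assertion.

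Suppose now that $a_v=0$, and let $g\in C_c^\infty$. By (10) and the symmetry of $D\tau$,
$$
\int\langle\nabla g,v\rangle\,d\lambda=-\int\langle\nabla(g\circ\tau),w_v\rangle\,d\nu=0.\qquad\square
$$

Affine fields form a finite-dimensional space. The proposition therefore remains valid when the field in the sum is replaced by affine fields $v_n\to v$.

## 4 Critical points of parameterized transport costs

In Sections 4.1 and 4.2 we use only conditions 1–3 of Assumption 1. Put $\hat x=(x,1)$ and $\hat M=(M\mid b)$, so that $f_\theta(x)=\hat M(\theta)\hat x$. Then $T_n=\min_{\pi\in S_n}F_\pi$, where
$$
F_\pi(\theta)=q_n(\theta)-\langle\hat M(\theta),\Gamma_\pi\rangle+\frac1{2n}\sum_j\|y_j\|^2,\qquad\Gamma_\pi=\frac1n\sum_jy_j\,\hat x_{\pi(j)}^\top. \tag{11}
$$
Here $q_n(\theta)=\frac12\int\|f_\theta\|^2d\mu_n$ is deterministic and converges locally in $C^2$.

Let $\sigma$ be the optimal permutation at $\theta$. It depends on $\theta$ only through $M(\theta)$. With $\sigma$ held fixed under differentiation, define
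$$
m_n(\theta)=\mathbb E\,\nabla F_\sigma(\theta),\qquad A_n(\theta)=\mathbb E\,\nabla^2F_\sigma(\theta),\qquad\Sigma_n(\theta)=n\operatorname{Cov}\big(\nabla F_\sigma(\theta)\big).
$$

### 4.1 Mean and fluctuations of the empirical gradient

**Lemma 4.1.** *The function $T$ is $C^2$. Locally uniformly on $\Theta$,*
$$
m_n\to\nabla T,\qquad Dm_n\to H,\qquad A_n\to A,\qquad\Sigma_n\to\Sigma.
$$
*Here $\Sigma$ is continuous and $\langle\Sigma(\theta)\xi,\xi\rangle=\int a_v^2\,d\nu$, with $\lambda=\mu_\theta$ and $v=\partial_\xi f_\theta\circ f_\theta^{-1}$. If $\theta_n\to\theta$, then*
$$
\sqrt n\,\big(\nabla F_\sigma(\theta_n)-m_n(\theta_n)\big)\longrightarrow\mathcal N(0,\Sigma(\theta))\quad\text{in law}.
$$
*Under Assumption 1.4, $\Sigma(\theta)\succ0$.*

**Proof.** We use the following elementary principle: if $g_n(\theta_n)\to g(\theta)$ whenever $\theta_n\to\theta$, then $g$ is continuous and the convergence is locally uniform.

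Let $\theta_n\to\theta$. Section 3 applies to $u_i=f_{\theta_n}(x_i)$ and $\lambda=\mu_\theta$. Each entry of $\Gamma_\sigma$ has the form $\frac1n\sum_j\langle v_n(u_{\sigma(j)}),y_j\rangle$ for convergent affine fields $v_n$. By (6) and Proposition 3.1,
$$
\mathbb E\,\Gamma_\sigma\to\int y\hat x^\top d\gamma_\theta,\qquad\sqrt n\,(\Gamma_\sigma-\mathbb E\,\Gamma_\sigma)=\frac1{\sqrt n}\sum_j\mathbf a_\theta(y_j)+o_{L^2}(1), \tag{12}
$$
where $\mathbf a_\theta$ is a centered, matrix-valued function in $L^2(\nu)$ that depends only on $\theta$.

Together with (11) and the central limit theorem, this proves the assertions on $A_n$, on $\Sigma_n$ and on the limit law. It also shows that $m_n$ converges locally uniformly and that $\mathbb E\,T_n\to T$. Since $\sigma$ is almost surely unique, dominated convergence gives $m_n=\nabla\,\mathbb E\,T_n$. The limit of $m_n$ is therefore $\nabla T$.

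To treat $Dm_n$, regard $\overline\Gamma_n=\mathbb E\,\Gamma_\sigma$ as a function of $M$. Replacing $M$ by $GM$ has the same effect on the assignment as replacing each $y_j$ by $G^\top y_j$. Hence
$$
\overline\Gamma_n(GM)=G^{-\top}\,\mathbb E_G[\Gamma_\sigma],
$$
where, on the right, $\sigma$ is optimal for $M$ and the samples have density $e^{-Q(G^{-\top}y)}/|\det G|$.

This density has Gaussian tails, and $\nabla Q$ has linear growth. We may thus differentiate under the integral, and $\overline\Gamma_n$ is $C^1$. With the centered score $s_B(y)=\langle\nabla Q(y),B^\top y\rangle-\operatorname{tr}B$, we obtain
$$
D\overline\Gamma_n(M)[BM]=-B^\top\overline\Gamma_n(M)+\operatorname{Cov}\Big(\sqrt n\,\Gamma_\sigma,\ \frac1{\sqrt n}\sum_js_B(y_j)\Big).
$$
At $M=M(\theta_n)$, the covariance converges to $\int\mathbf a_\theta s_B\,d\nu$ by (12). Thus $Dm_n(\theta_n)$ has a limit that depends only on $\theta$, and $Dm_n$ converges locally uniformly. It follows that $T$ is $C^2$ and that the limit is $H$.

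Finally, $\partial_\xi\mu_\theta=-\operatorname{div}(v\mu_\theta)$. Under Assumption 1.4, Proposition 3.1 gives $a_v\ne0$ for every $\xi\ne0$. $\square$

### 4.2 A Kac–Rice formula

For an affine surjection $L$ onto $\mathbb R^p$, let $\delta(L(y))\,dy$ denote Lebesgue measure on $\{L=0\}$ divided by $\det(DL\,DL^\top)^{1/2}$.

**Lemma 4.2.** *For large $n$ and every Borel set $U\subset\Theta$, the mean $\mathbb E\,N_n(U)$ lies between two integrals of the form*
$$
n^{p/2}\int_Uk_n\big(\theta,-\sqrt n\,m_n(\theta)\big)\,d\theta, \tag{13}
$$
*where*
$$
k_n(\theta,\zeta)=\int\det{}_+\big(A_n(\theta)+n^{-1/2}E_{n,\theta}\,\omega\big)\,\phi_{n,\theta}(\omega)\,\delta(\Lambda_{n,\theta}\,\omega-\zeta)\,d\omega.
$$
*In both integrals, $\phi_{n,\theta}$ is an isotropic log-concave density on $\mathbb R^{d(d+1)}$. The map $\Lambda_{n,\theta}$ is a linear surjection with $\Lambda_{n,\theta}\Lambda_{n,\theta}^\top=\Sigma_n(\theta)$. The maps $E_{n,\theta}$ are linear, take values in the symmetric matrices, and are bounded uniformly in $n$ and locally uniformly in $\theta$.*

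**Proof.** For large $n$, the points $x_i$ affinely span $\mathbb R^d$, so $y\mapsto\Gamma_{\mathrm{id}}$ is onto. By Assumption 1.2, the affine map $L_\theta(y)=\nabla F_{\mathrm{id}}(\theta)$ is onto $\mathbb R^p$. For every Borel function $g\ge0$,
$$
\int\sum_{\theta:\,L_\theta(y)=0}g(\theta,y)\,dy=\iint g(\theta,y)\,|\det\nabla^2F_{\mathrm{id}}(\theta)|\,\delta(L_\theta(y))\,dy\,d\theta. \tag{14}
$$
This is a finite-dimensional Kac–Rice formula; see [3] for the general theory. To check it, split $y=(y',y'')$ locally in $\theta$, with $y'\in\mathbb R^p$ and $D_{y'}L_\theta$ invertible. Solve $L_\theta(y)=0$ as $y'=\varrho(\theta,y'')$. Then apply the area formula to $\theta\mapsto\varrho(\theta,y'')$, whose Jacobian is $|\det\nabla^2F_{\mathrm{id}}|/|\det D_{y'}L_\theta|$, and integrate in $y''$.

At a local minimizer of $T_n$, every active $F_\pi$ has zero gradient and positive semidefinite Hessian. Conversely, $\theta$ is a local minimizer if a single $F_\pi$ is active there, with zero gradient and positive definite Hessian. Summing each condition over $\pi$ bounds $N_n(U)$ from above and from below. By exchangeability, all $n!$ permutations contribute equally in expectation.

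Let $\mathcal C_\theta$ be the cone of Lemma 3.1 for $u_i=f_\theta(x_i)$. By (14), the upper bound has mean
$$
\int_U\int\det{}_+\big(\nabla^2F_{\mathrm{id}}(\theta)\big)\ n!\,\mathbf 1_{\mathcal C_\theta}(y)\,e^{-\sum_jQ(y_j)}\ \delta(L_\theta(y))\,dy\,d\theta. \tag{15}
$$
The mean of the lower bound is the same expression with the interior of $\mathcal C_\theta$.

In either case, the middle factor of (15) is a log-concave probability density, under which $\Gamma_{\mathrm{id}}$ has the law of $\Gamma_\sigma$. Write $\Gamma_{\mathrm{id}}=\mathbb E\,\Gamma_\sigma+n^{-1/2}S\omega$, where $S$ is the positive square root of $n\operatorname{Cov}(\Gamma_\sigma)$. The operator $S$ is invertible because $\Gamma_{\mathrm{id}}$ has a density, and it is bounded by (7).

Integrating the middle factor over the fibers of $y\mapsto\omega$ gives an isotropic log-concave density $\phi_{n,\theta}$, by (F2). By (11), the gradient and Hessian of $F_{\mathrm{id}}$ take the forms $m_n+n^{-1/2}\Lambda\omega$ and $A_n+n^{-1/2}E\omega$. Substitution in (15) gives (13). $\square$

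### 4.3 Convergence of the number of local minima

**Proof of Theorem 2.1.** We show that both integrals (13) converge to the right side of (3).

By Lemma 4.1, the eigenvalues of $\Sigma_n$ are bounded above and away from zero on $\overline U$ for large $n$. With (F3), this gives $c>0$ such that
$$
k_n(\theta,\zeta)\le c^{-1}e^{-c\|\zeta\|}\qquad\text{for all }\theta\in\overline U,\ \zeta\in\mathbb R^p. \tag{16}
$$

Let $\theta_n\to\theta$ and fix $\zeta$. The determinant in $k_n(\theta_n,\zeta)$ differs from $\det_+A(\theta)$ by at most $o(1)(1+\|\omega\|)^p$. By (F3), this error has vanishing integral. The remaining integral
$$
\int\phi_{n,\theta_n}(\omega)\,\delta(\Lambda_{n,\theta_n}\omega-\zeta)\,d\omega
$$
is, as a function of $\zeta$, a log-concave version of the density of $\sqrt n(\nabla F_\sigma(\theta_n)-m_n(\theta_n))$. Lemma 4.1 and (F4) therefore give
$$
k_n(\theta_n,\zeta)\longrightarrow\det{}_+A(\theta)\;g_{\Sigma(\theta)}(\zeta), \tag{17}
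$$
where $g_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.

There are finitely many critical points of $T$ in $\overline U$. Surround them by small disjoint balls contained in $U$. Outside these balls, $\|m_n\|$ is bounded away from zero for large $n$. By (16), the contribution of that region to (13) tends to zero.

Let $\mathcal B$ be the ball around a critical point $\theta^*$. If it is small enough, then $\|H(\theta^*)^{-1}Dm_n-I\|\le\frac12$ in operator norm on $\mathcal B$ for large $n$. So $m_n$ is a diffeomorphism on $\mathcal B$ with a uniformly Lipschitz inverse. Since $m_n(\theta^*)\to0$, its image contains a fixed neighborhood of $0$.

Make the change of variables $\theta=\theta_n(\zeta):=m_n^{-1}(-\zeta/\sqrt n)$. The contribution of $\mathcal B$ becomes
$$
\int_{-\sqrt n\,m_n(\mathcal B)}\frac{k_n(\theta_n(\zeta),\zeta)}{|\det Dm_n(\theta_n(\zeta))|}\,d\zeta.
$$
For each $\zeta$ we have $\theta_n(\zeta)\to\theta^*$. By (16), (17) and dominated convergence, the integral tends to $\det_+A(\theta^*)/|\det H(\theta^*)|$. $\square$

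### 4.4 Critical points for general smooth costs

Theorem 2.2 follows from a deterministic statement.

**Proposition 4.1.** *Let $\Psi_n=\min_i\psi_{n,i}$ be a finite minimum of $C^2$ functions on a closed ball $\mathcal B_n\subset\mathbb R^p$ centered at $0$, whose radius tends to infinity. Assume the following.*

1. *The Hessians of all the $\psi_{n,i}$ are uniformly bounded.*
2. *$\Psi_n(h)\to\frac12\langle Hh,h\rangle$ locally uniformly, with $H$ symmetric.*
3. *There is $A\succ0$ such that $\nabla^2\psi_{n,i_n}(h_n)\to A$ whenever $(h_n)$ is bounded and $i_n$ is active at $h_n$.*

*For $\chi\in C_c(\mathbb R^p\times\mathbb R^p)$, put*
$$
I_{n,k}=\int\sum_{h:\ \zeta\in\partial\Psi_n(h),\ \dim\partial\Psi_n(h)=k}\chi(h,\zeta)\,d\zeta.
$$
*Then, for all $s\in\mathbb R$,*
$$
\sum_{k=0}^ps^kI_{n,k}\longrightarrow\det\big(A+s(A-H)\big)\int\chi(h,Hh)\,dh.
$$

**Proof.** *(1) Parameterization of the graph.* Choose $L$ such that all the functions $g_i=\frac L2\|\cdot\|^2-\psi_{n,i}$ satisfy $\nabla^2g_i\succeq I$. For $u\in\mathbb R^p$, define
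$$
h_n(u)=\operatorname*{argmin}_{h\in\mathcal B_n}\Big(\max_ig_i(h)-\langle u,h\rangle\Big),\qquad\zeta_n(u)=Lh_n(u)-u.
$$
By strong convexity, $h_n$ is $1$-Lipschitz and converges locally uniformly to $h_\infty(u)=(LI-H)^{-1}u$. Hence $\zeta_n\to Hh_\infty$.

For $h$ interior to $\mathcal B_n$, we have $\zeta\in\partial\Psi_n(h)$ exactly when $(h,\zeta)=(h_n(u),\zeta_n(u))$ with $u=Lh-\zeta$. Only points $u$ in a fixed open ball $\mathcal O$ can correspond to the support of $\chi$. For large $n$, $h_n(\mathcal O)$ is interior to $\mathcal B_n$.

*(2) The derivative of $h_n$.* Let $\mathcal E=\mathcal E(u)$ be the linear space parallel to $\partial\Psi_n(h_n(u))$, and let $k(u)$ be its dimension. Let $\mathsf P$ be the orthogonal projection onto $\mathcal E^\perp$. For a matrix $X$, write $X_\perp$ for the restriction of $\mathsf PX$ to $\mathcal E^\perp$.

For index sets $J\subset J'$, consider the set of $u\in\mathcal O$ with the following properties: the active set at $h_n(u)$ is $J'$, the vectors $\nabla g_j(h_n(u))$ for $j\in J$ are affinely independent, and their convex hull contains $u$. By Carathéodory's theorem, these finitely many Borel sets cover $\mathcal O$.

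Fix one of them. Near each of its points, let $\lambda_j(u)$ be the barycentric coordinates of the projection of $u$ onto the affine hull of those vectors. They are locally Lipschitz and sum to one. The locally Lipschitz maps
$$
u\mapsto(g_i-g_j)(h_n(u))\quad(i,j\in J'),\qquad u\mapsto u-\sum_{j\in J}\lambda_j(u)\nabla g_j(h_n(u))
$$
vanish on the set. Their derivatives therefore vanish almost everywhere on it.

The first family shows that $Dh_n$ has range in $\mathcal E^\perp$. Put $G=\sum_j\lambda_j\nabla^2g_j\succeq I$. Since $\sum_jD\lambda_j=0$, the second map shows that $I-G\,Dh_n$ has range in $\mathcal E$. Consequently,
$$
Dh_n=G_\perp^{-1}\mathsf P\qquad\text{almost everywhere in }\mathcal O.
$$
By condition 3, $A':=LI-G$ equals $A+o(1)$, uniformly in $u$.

*(3) Comparison of two Jacobians.* The map $D\zeta_n$ equals $-I$ on $\mathcal E$ and $A'_\perp G_\perp^{-1}$ on $\mathcal E^\perp$. For large $n$ this gives
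$$
|\det D\zeta_n|=\det A'_\perp/\det G_\perp.
$$
Now set $\Phi_n=(1+s)Ah_n-s\zeta_n$. Its derivative equals $sI$ on $\mathcal E$, so it is block triangular. Since $\det G_\perp\ge1$,
$$
\det D\Phi_n=s^{k(u)}\,\frac{\det\big((1+s)A_\perp-sA'_\perp\big)}{\det G_\perp}=s^{k(u)}|\det D\zeta_n|+o(1),
$$
uniformly almost everywhere in $\mathcal O$. The area formula for $\zeta_n$ yields
$$
\sum_ks^kI_{n,k}=\int_{\mathcal O}\chi(h_n,\zeta_n)\det D\Phi_n\,du+o(1).
$$

The maps $\Phi_n$ are uniformly Lipschitz and converge locally uniformly to $(A+s(A-H))h_\infty$. Their Jacobian determinants therefore converge weakly-$*$ in $L^\infty(\mathcal O)$ to the Jacobian determinant of the limit [11, Theorem 8.20]. Also, $\chi(h_n,\zeta_n)$ converges uniformly. The change of variables $h=h_\infty(u)$ concludes the proof. $\square$

**Proof of Theorem 2.2.** By [17, Proposition 4.1], $T_n\to T$ locally uniformly, and optimal plans along any sequence $\theta_n\to\theta^*$ accumulate only at $\gamma_{\theta^*}$. By tightness, they converge to it.

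The function $T_n$ is the minimum of $\int C(\cdot,x,y)\,d\gamma$ over the finitely many vertices $\gamma$ of $\Pi(\mu_n,\nu_n)$. The Hessians of these functions are locally uniformly bounded. By uniform integrability, the active Hessians converge to $A$ along any sequence $\theta_n\to\theta^*$. Hence Proposition 4.1 applies to
$$
\Psi_n(h)=\varepsilon_n^{-2}\big(T_n(\theta^*+\varepsilon_nh)-T(\theta^*)\big).
$$

It remains to localize the critical points. Recall that if uniformly semiconcave functions converge locally uniformly, then limits of their subgradients are subgradients of the limit. This follows by passing to the limit in the inequality that defines supergradients of concave functions.

Suppose that $\theta_n\in U$ and $\varepsilon_n\zeta_n\in\partial T_n(\theta_n)$, with $(\zeta_n)$ bounded. Every accumulation point of $(\theta_n)$ is critical for $T$, so $t_n=\|\theta_n-\theta^*\|\to0$. Suppose that $t_n/\varepsilon_n\to\infty$ along a subsequence. The functions $t_n^{-2}(T_n(\theta^*+t_n\,\cdot)-T(\theta^*))$ are then uniformly semiconcave and converge to $\frac12\langle H\cdot,\cdot\rangle$. They have subgradients tending to zero at unit vectors, which contradicts the invertibility of $H$. Thus $t_n=O(\varepsilon_n)$. The same rescaling, applied to $T$, shows that $\theta^*$ is an isolated critical point.

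Take $\chi(h,\zeta)$ to be the density of $Z$ at $\zeta$, multiplied by a cutoff in $h$ that equals one on a sufficiently large ball. Then $I_{n,k}=\mathbb E\,N_{n,k}$ for large $n$, and $\int\chi(h,Hh)\,dh=1/|\det H|$. This proves (4).

At a local minimizer of the tilted objective, all active gradients vanish, so the order is zero. Conversely, at a critical point of order zero all active gradients vanish. For large $n$ the active Hessians there are positive definite, so the point is a strict local minimizer. $\square$

### 4.5 Application to transport-based objectives

**Proof of Corollary 2.1.** Use the charts $\Omega\mapsto Re^\Omega$, with $\Omega$ skew-symmetric. If Assumption 1.4 failed, then $\operatorname{div}(\Omega x\,\mu)=0$ for some skew $\Omega\ne0$. The rotations $e^{t\Omega}$ would preserve $\mu$, and the minimizers of $T$ would not be isolated. So Assumption 1 holds in every chart. Partition $O(d)$ into finitely many Borel sets, each relatively compact in a chart and with no critical point on its boundary. Theorem 2.1 applies to each of them.

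In the Gaussian case, write $D_\alpha=\operatorname{diag}(\alpha_i)$ and $D_\beta=\operatorname{diag}(\beta_i)$. The optimal plan at $R$ is given by $R^\top y=Sx$, where $S\succ0$ solves $SD_\alpha^2S=R^\top D_\beta^2R$. With this plan frozen, the objective at $Re^\Omega$ is a constant minus $\operatorname{tr}(D_\alpha^2Se^\Omega)$.

Thus $R$ is critical if and only if $D_\alpha^2S$ is symmetric. Since the $\alpha_i$ are distinct, this means that $S$ is diagonal, or equivalently that $R^\top D_\beta^2R$ is diagonal. Since the $\beta_i$ are distinct, this holds exactly for signed permutation matrices.

Fix such an $R$, with $R^\top D_\beta^2R=\operatorname{diag}(\beta_{\pi(i)}^2)$, and put
$$
p_{ij}=\alpha_i\beta_{\pi(i)}+\alpha_j\beta_{\pi(j)},\qquad q_{ij}=\alpha_i\beta_{\pi(j)}+\alpha_j\beta_{\pi(i)}.
$$
We have $D_\alpha^2S=\operatorname{diag}(\alpha_i\beta_{\pi(i)})$. In the coordinates $(\Omega_{ij})_{i<j}$, the matrix $A$ is therefore diagonal with entries $p_{ij}>0$. The function $\Omega\mapsto T(Re^\Omega)$ is invariant under conjugation by diagonal sign matrices, so $H$ is diagonal too.

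By the Gaussian formula for $W_2$, $T(Re^\Omega)$ is a constant minus the nuclear norm of $D_\beta Re^\Omega D_\alpha$. The squared nuclear norm of a $2\times2$ matrix $X$ is $\|X\|_F^2+2|\det X|$. Along a rotation of angle $t$ in the $(i,j)$ plane, this gives
$$
T=\text{const}-\sqrt{p_{ij}^2\cos^2t+q_{ij}^2\sin^2t}.
$$
The corresponding entry of $H$ is
$$
\frac{p_{ij}^2-q_{ij}^2}{p_{ij}}=\frac{(\alpha_i^2-\alpha_j^2)(\beta_{\pi(i)}^2-\beta_{\pi(j)}^2)}{p_{ij}}\ne0.
$$
All critical points are thus nondegenerate, and (3) gives (5). $\square$

**Proof of Corollary 2.2.** In both cases, $\theta\mapsto(\theta\theta^\top)^{1/2}$ is a diffeomorphism onto the positive definite matrices, and
$$
T(\theta)=\tfrac12\big\|(\theta\theta^\top)^{1/2}-I\big\|_F^2.
$$
So Assumption 1 holds, and $I$ is the only critical point. At that point,
$$
\langle Ah,h\rangle=\|h\|_F^2,\qquad\langle Hh,h\rangle=\big\|\tfrac12(h+h^\top)\big\|_F^2.
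$$
On symmetric matrices, $H=A$. On lower triangular matrices, $A$ is the identity, while $H$ has eigenvalue $1$ on the diagonal entries and $\frac12$ on the other $d(d-1)/2$ entries. Theorem 2.1 gives both limits. $\square$

## 5 A failure case under continuous symmetry

In [17, Section 5.1], a rotation-invariant distribution is rotated against itself, so that $T\equiv0$. That example shows the failure of an envelope formula for a distance cost. With the quadratic cost, the envelope formula holds and the empirical subgradients tend to zero uniformly. Nevertheless, the mean number of local minima diverges.

**Proposition 5.1 (Divergence of the count).** *Let $d\ge2$ and $\mu=\nu=\mathcal N(0,I_d)$, with samples as in Assumption 1.3. For the Procrustes objective,*
$$
n^{-d(d-1)/4}\;\mathbb E\,N_n(O(d))\longrightarrow\infty.
$$

**Proof.** Work on a compact ball $U$ in a chart, with $p=d(d-1)/2$. Conditions 1–3 of Assumption 1 hold, so Lemmas 4.1 and 4.2 apply.

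Since $\nu$ is rotation invariant, $\mathbb E\,T_n$ is constant and $m_n=0$. At every parameter, $\tau=\mathrm{Id}$ and the model velocity is $v(u)=\Omega u$ for a skew matrix $\Omega$. This field belongs to $\mathcal W$, so (10) holds with $w_v=-v$ and $a_v=0$. Hence $\Sigma_n\to0$ uniformly on $U$. On the other hand, $\langle A\xi,\xi\rangle=\int\|v\|^2d\nu$, so $A\succ0$ on $U$.

By Lemma 4.2 and the upper bound in (F3), uniformly on $U$,
$$
k_n(\theta,0)=\det\Sigma_n(\theta)^{-1/2}\Big(\det A(\theta)\int_{\ker\Lambda_{n,\theta}}\phi_{n,\theta}+o(1)\Big).
$$
The integral is the value at $0$ of an isotropic log-concave density on $(\ker\Lambda_{n,\theta})^\perp$. By (F3), it is bounded below by a positive constant. Thus $k_n(\cdot,0)\to\infty$ uniformly on $U$, and the lower bound (13) gives the result. $\square$

## 6 Conclusion

For smooth transport costs, sampling preserves the location of critical points in the limit, but it changes their mean number and their type. Both changes are governed by the gap between the frozen Hessian and the population Hessian. For affine models with uniformly log-concave data, this gives an exact limit for the unperturbed objective in every dimension.

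Our results concern expectations. They do not give the limit law of the count, nor a lower bound on the probability of a local minimum near a population saddle. Such a bound would follow from a second-moment estimate, which we have not proved. Removing the tilt from Theorem 2.2 for nonlinear models with random data is also left open. Lemma 3.1 still applies to such models under the quadratic cost, but the change of variables in Lemma 4.1 requires an affine model.
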